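# A wavelet packet Cramér representation for time series with log-Lipschitz spectra

Claude

*Autonomous unpublished manuscript*

## Abstract

Locally stationary wavelet processes were introduced as a time-scale counterpart of the Cramér representation, and have been said to include every stationary process with summable autocovariance. They do not: no AR(1) process with non-zero coefficient has this form, for any compactly supported orthonormal wavelet filter. We prove that a representation of the intended kind does exist once the non-decimated wavelets are completed to the wavelet packets of one fixed filter.

Let the spectral density satisfy $\sin\omega\,|(\log f)'(\omega)|\le\Lambda$ on $(0,\pi)$, a condition which allows long memory. The process is then exactly a sum of Daubechies packets of order $N$ with uncorrelated amplitudes, provided that $\kappa_N=2N\binom{2N}{N}4^{-N}\ge\Lambda+2.2$. If $\kappa_N<\Lambda$, some process in the class has no such representation. The variances of the amplitudes can be chosen linear in $f$, and their rescaled sums along the branches of the packet tree are uniquely determined. The shortest filter that serves the whole class has length of order $\Lambda\log\Lambda$.

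We also treat Gaussian locally stationary processes in the sense of Dahlhaus, with spectrum bounded away from zero and sufficiently regular moving average coefficients. Each is asymptotically indistinguishable, in total variation, from a locally stationary packet process with a fixed Daubechies filter.

## 1 Introduction

This article is about which time series can be built from a fixed family of compactly supported atoms with uncorrelated random amplitudes. Von Sachs, Nason and Kroisandt [16] raised this question and proposed non-decimated wavelets as the atoms. Their locally stationary wavelet (LSW) processes, published in [12], have become a standard model.

Part of the case for the model was its generality. Remarks 4.17 and 4.18 of [16] assert that it contains all stationary processes with absolutely summable autocovariance, and the corresponding locally stationary processes of Dahlhaus [4]. The stationary assertion is repeated in [15], with reference to Proposition 3 of [12]. It is incorrect, because the inversion formula behind it recovers a wavelet spectrum only when one is already known to exist.

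Our aim is to supply the missing existence theorem. We keep uncorrelated amplitudes, shift invariance and a single finite filter. The only change is to admit the wavelet packets of that filter, a possibility mentioned in Section 2.1 of [16]. The answer then depends on a comparison of two slopes: that of the log-spectrum, and that of the filter at its half-power frequency. For Daubechies filters we find the critical slope to within an additive constant.

The rest of Section 1 describes the problem and earlier work. Section 2 introduces the main ingredients, and Section 3 applies the results to familiar models. Section 4 defines the model and characterizes its stationary members. Section 5 contains the representation theorem and its converses, and Section 6 treats time-varying spectra. All proofs are in the Appendix. We do not consider estimation.

### 1.1 Stationary processes and atomic representations

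All functions of frequency are even and $2\pi$-periodic, and we write $\bar g=\pi^{-1}\int_0^\pi g$. We normalize the spectral density $f$ of a zero-mean stationary process so that its autocovariance is $c(\tau)=\pi^{-1}\int_0^\pi f(\omega)\cos(\tau\omega)\,d\omega$.

Given finitely supported unit vectors $\psi_\gamma$, we look for a representation

$$X_t=\sum_\gamma\sum_{k\in\mathbb Z}S_\gamma^{1/2}\,\psi_\gamma(t-k)\,\xi_{\gamma k} \tag{1}$$

with orthonormal $\xi_{\gamma k}$. This amounts to solving

$$f(\omega)=\sum_\gamma S_\gamma|\hat\psi_\gamma(\omega)|^2\quad\text{a.e.},\qquad S_\gamma\ge0. \tag{2}$$

The difficulty is the sign constraint. For a fixed finite filter, a packet that has power at $\omega$ also has a fixed proportion of that power at the mirror frequency $\pi-\omega$, however deep in the tree it lies. So $|\hat\psi_\gamma|^2$ cannot be used as an approximate point mass. The leakage has to be compensated exactly, at infinitely many levels, without any variance becoming negative.

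### 1.2 An autoregressive example

Every Haar autocorrelation wavelet is a linear function of the lag on $[2,4]$; see formula (49) of [16]. Hence every Haar LSW autocovariance satisfies

$$2c(3)=c(2)+c(4).$$

For an AR(1) process with coefficient $a$, this reads $a^2(1-a)^2=0$, which fails for $0<|a|<1$. Proposition 4.3 shows that no other finite filter helps. In contrast, the packets of the Daubechies filter of order 15 represent every stationary AR(1) process exactly, however close $a$ is to $\pm1$.

### 1.3 Related work

Cardinali and Nason [2] introduced locally stationary wavelet packet processes, and studied basis selection, model fitting and the inner product operator. Their model uses one basis from the packet library. Ours also allows a packet to occur together with its descendants.

Syntheses that give uncorrelated coefficients to a standard wavelet or packet basis are generally approximate. Examples are Wornell [18] for $1/f$ processes, and Whitcher [17] and Collet and Fadili [3] for unbounded spectra. Atto and Pastor [1] prove decorrelation of packet coefficients as both the level and the filter order increase. Exact expansions are given by Meyer, Sellan and Taqqu [11] and by Didier and Pipiras [6], but their atoms are constructed from the process and are in general not compactly supported.

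For time-varying spectra, Ombao, Raz, von Sachs and Guo [13] prove an asymptotic mean-square equivalence between Dahlhaus's model and a model based on localized Fourier functions. We know of no earlier exact representation of a nonparametric class of spectra by the packets of one finite filter.

Several of our tools are borrowed. Invariant cones of log-Lipschitz functions, and the repeated subtraction of a constant, are familiar from the theory of positive transfer operators (Liverani [10]; Korepanov, Kosloff and Melbourne [9]). Our operators are not positive and have singular coefficients, so the invariance needs a different proof. Our comparison function is the Butterworth response, used for wavelets by Herley and Vetterli [7]. The $\sqrt N$ steepness of the Daubechies filters is studied by Shen and Strang [14]. The argument on filter length belongs to the theory of fast decreasing polynomials (Ivanov and Totik [8]).

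## 2 The main ingredients

### 2.1 Preliminaries

A *filter* of length $L$ is a real sequence $h_0,\dots,h_{L-1}$ for which $m_0(\omega)=2^{-1/2}\sum_k h_ke^{-ik\omega}$ satisfies

$$m_0(0)=1,\qquad |m_0(\omega)|^2+|m_0(\omega+\pi)|^2=1.$$

Define $m_1$ in the same way from $(-1)^kh_{L-1-k}$, and put

$$M_e=|m_e|^2\quad(e=0,1),\qquad u=M_0-M_1.$$

Then $u$ is an odd polynomial in $x=\cos\omega$ of degree less than $L$. It satisfies $|u|\le1$ and equals 1 at $x=1$. For the Daubechies filters of order $N$, with any choice of phase, $L=2N$ and (see [5], Chapter 6)

$$u=\kappa_N\int_0^x(1-y^2)^{N-1}dy,\qquad \kappa_N=2N\binom{2N}{N}4^{-N}. \tag{3}$$

By Wallis's formula, $\kappa_N^2/N$ increases from 1 to $4/\pi$, and $\kappa_N^2=4N/\pi+O(1)$.

Packets are indexed by binary words $\gamma=\gamma_1\cdots\gamma_j$ of length $|\gamma|=j\ge1$:

$$\hat\psi_\gamma(\omega)=2^{j/2}\prod_{l=1}^jm_{\gamma_l}(2^{l-1}\omega),\qquad P_\gamma=2^{-j}|\hat\psi_\gamma|^2.$$

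Each $\psi_\gamma$ is a unit vector supported in $[0,2^jL]$. We have $P_{\gamma0}+P_{\gamma1}=P_\gamma$ and $\sum_{|\gamma|=j}P_\gamma=1$. The wavelets of [16] correspond to the words $1,01,001,\dots$. We often use the rescaled variances $p_\gamma=2^{|\gamma|}S_\gamma$, so that (2) becomes $f=\sum p_\gamma P_\gamma$.

### 2.2 Splitting a spectrum

Grouping the words in (2) by their first letter leads to the equation

$$f(\omega)=M_0(\omega)F_0(2\omega)+M_1(\omega)F_1(2\omega). \tag{4}$$

Let $f^{\rm ev}$ and $f^{\rm od}$ denote $\frac12\{f(\omega)\pm f(\pi-\omega)\}$. Evaluating (4) at $\omega$ and at $\pi-\omega$ shows that its unique solution is $F_e=U_ef$, where

$$(U_0f)(2\omega)=f^{\rm ev}(\omega)+\frac{f^{\rm od}(\omega)}{u(\omega)},\qquad (U_1f)(2\omega)=f^{\rm ev}(\omega)-\frac{f^{\rm od}(\omega)}{u(\omega)}. \tag{5}$$

Both operators fix constants. With $f_\gamma=U_{\gamma_j}\cdots U_{\gamma_1}f$, iteration gives

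$$f(\omega)=\sum_{|\gamma|=j}P_\gamma(\omega)f_\gamma(2^j\omega). \tag{6}$$

A representation requires every $f_\gamma$ to be non-negative. This is delicate, since each application of (5) divides by a function which vanishes at $\pi/2$.

### 2.3 A logarithmic frequency axis

The operators become tractable in the coordinate

$$s=\operatorname{artanh}(\cos\omega)=\log\cot(\omega/2)\in\mathbb R.$$

The mirror map $\omega\mapsto\pi-\omega$ is now $s\mapsto-s$, and frequency doubling is $s\mapsto\sigma=\log|\sinh s|$. We use the same letter for a function of $\omega$, of $x$ or of $s$; the name of the argument shows which is meant.

**Definition 2.1** For $\Lambda>0$, let $\mathcal C_\Lambda$ be the set of positive functions $f$ such that $\log f$ is $\Lambda$-Lipschitz in $s$. Equivalently, $\log f$ is locally Lipschitz on $(0,\pi)$ and

$$\sin\omega\,\Big|\frac{d}{d\omega}\log f(\omega)\Big|\le\Lambda\quad\text{a.e.}$$

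The proof of the representation theorem has three steps. First, for a steep enough filter, $U_0$ and $U_1$ map $\mathcal C_\Lambda$ into itself. Second, after two splittings, the second of them high-pass, a definite constant can be subtracted without leaving $\mathcal C_\Lambda$. Third, these constants exhaust the spectrum, and so can serve as the $p_\gamma$.

## 3 Application to standard time series models

Every Lipschitz density that is bounded away from zero lies in some $\mathcal C_\Lambda$. This covers ARMA processes with no roots on the unit circle, and all processes with $f>0$ and $\sum|\tau c(\tau)|<\infty$. Poles and zeros of power type at $0$ and $\pi$ are also allowed.

The constant $\Lambda$ is subadditive under products. For real $|a|\le1$, the identity $|1-ae^{-i\omega}|^2=(a-\cos\omega)^2+\sin^2\omega$ shows that the factor $|1-ae^{-i\omega}|^{2d}$ contributes at most $2|ad|$.

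Fractional Gaussian noise has density proportional to $(1-\cos\omega)\sum_k|\omega+2\pi k|^{-2H-1}$. The two factors contribute terms in $[0,2]$ and $[-3,0]$ respectively to $\sin\omega\,(\log f)'$.

Corollary 5.3 therefore gives the following sufficient orders. Any larger order also works.

| Model | $\Lambda$ | Order $N$ | $\kappa_N$ |
|---|---|---|---|
| Fractionally differenced noise, all $-\frac12<d<\frac12$ | 1 | 9 | 3.338 |
| AR(1) and MA(1), all $-1<a<1$ | 2 | 15 | 4.334 |
| Fractional Gaussian noise, all $0<H<1$ | 3 | 22 | 5.263 |

In particular, the packets of the order 10 filter, which was used for the heart rate data in [16], synthesize fractionally differenced noise exactly for every $|d|<\frac12$.

## 4 Theoretical foundations: the wavelet packet process model

### 4.1 Packet processes

**Definition 4.1** Let $S_\gamma:[0,1]\to[0,\infty)$ be Lipschitz functions with $\sum_\gamma\sup_zS_\gamma(z)<\infty$, extended to $\mathbb R$ by their boundary values. A *locally stationary packet process* is an array

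$$Y_{t,T}=\sum_\gamma\sum_{k\in\mathbb Z}S_\gamma(k/T)^{1/2}\,\psi_\gamma(t-k)\,\xi_{\gamma k},\qquad t=0,\dots,T-1, \tag{7}$$

where the $\xi_{\gamma k}$ have mean zero, are orthonormal and may depend on $T$. Its *local spectral density* is $\sum_\gamma S_\gamma(z)|\hat\psi_\gamma(\omega)|^2$. A spectral density is *representable* by a filter if it has the form (2).

For constant $S_\gamma$ we let $t$ range over $\mathbb Z$ and obtain (1). We do not impose the weighted summability condition (13) of [16] on the Lipschitz constants. Convergence of covariances is proved directly where it is needed.

The following standard fact, a form of Karhunen's theorem, reduces everything to covariances.

**Lemma 4.2** A zero-mean process with the same covariances as (1), or as (7), itself has that form on an enlarged probability space. If it is Gaussian, the $\xi_{\gamma k}$ may be taken independent and standard normal.

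### 4.2 Obstructions

**Proposition 4.3** Fix any filter.

(a) A representable spectral density satisfies $|f^{\rm od}|\le|u|f^{\rm ev}$ a.e.

(b) If only wavelets occur in (2), then $U_1f$ is constant. This excludes every AR(1) process with $0<|a|<1$, and every moving average $\varepsilon_t+\theta\varepsilon_{t-2}$ with $\theta\ne0$.

(c) For $0<\alpha<1$, the density $2+\operatorname{sgn}(\cos\omega)|\cos\omega|^\alpha$ is positive, is Hölder continuous of order $\alpha$ and has summable autocovariance. It is not representable.

By Proposition 4.9 of [16], a stationary LSW process satisfies (2) with wavelets only. So part (b) disproves the inclusion discussed in the Introduction. Part (c) shows that, even with packets, our Lipschitz assumption cannot be replaced by a Hölder assumption of lower order or by summability of the autocovariance.

### 4.3 The packet spectrum and its inversion

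Give the set $\{0,1\}^{\mathbb N}$ of branches of the tree the product topology and the fair coin measure. Let $[\gamma]$ be the set of branches that begin with $\gamma$. The relation $P_\gamma=P_{\gamma0}+P_{\gamma1}$ prevents the individual $p_\gamma$ from being unique. The identifiable object is the *packet spectrum*

$$\rho(\zeta)=\sum_{j\ge1}p_{\zeta_1\cdots\zeta_j},\qquad \zeta\in\{0,1\}^{\mathbb N}. \tag{8}$$

**Theorem 4.4** Suppose that $u>0$ for $0\le\omega<\pi/2$, as holds for every Daubechies filter. A spectral density $f$ is representable if and only if the following two conditions hold:

(i) $f_\gamma\ge0$ a.e. for every word $\gamma$;

(ii) there is an integrable, lower semicontinuous $\rho:\{0,1\}^{\mathbb N}\to[0,\infty]$ whose average over each $[\gamma]$ is $\bar f_\gamma$.

In that case the function (8) of every representation of $f$ equals $\rho$ a.e.

Thus $f$ and $\rho$ determine one another. For the ideal filter $u=\operatorname{sgn}x$, formula (5) shows that $\rho$ is simply $f$ read in Gray code order. In this sense (1) is a Cramér representation with a finite filter in place of the ideal one.

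## 5 The representation theorem

### 5.1 Selective filters

**Definition 5.1** Let $\kappa>0$ and $K\ge1$. A filter is *$(\kappa,K)$-selective* if, for all $s>0$,

$$u(s)\ge\tanh(\kappa s),\qquad |u'(s)|\le K\kappa\operatorname{sech}^2(\kappa s). \tag{9}$$

**Theorem 5.2** Let the filter be $(\kappa,K)$-selective, and let $0<\Lambda<\kappa-K-1$. There are linear functionals $\ell_\gamma$ such that every $f\in\mathcal C_\Lambda$ satisfies

$$\ell_\gamma(f)\ge0,\qquad f=\sum_\gamma\ell_\gamma(f)\,|\hat\psi_\gamma|^2\quad\text{a.e.}$$

Each $\ell_\gamma(f)$ is a finite linear combination of values of $f$ at dyadic multiples of $\pi$ in $(0,\pi)$. It vanishes unless $\gamma$ ends in 1, so every atom used sums to zero.

Consequently, every zero-mean stationary process with spectral density in $\mathcal C_\Lambda$ has the exact representation (1) on an enlarged probability space, with $S_\gamma=\ell_\gamma(f)$ and $\sum_\gamma S_\gamma=\operatorname{var}X_t$.

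### 5.2 The order of the Daubechies filter

Say that a filter *represents* $\mathcal C_\Lambda$ if every integrable member of $\mathcal C_\Lambda$ is representable by it.

**Corollary 5.3** The Daubechies filter of order $N$ represents $\mathcal C_\Lambda$ if $\Lambda\le\kappa_N-2.2$, and does not if $\Lambda>\kappa_N$. Hence the least order that represents $\mathcal C_\Lambda$ is

$$\frac\pi4\Lambda^2+O(\Lambda),\qquad\Lambda\to\infty.$$

We do not locate the threshold within the remaining interval. In particular, the sufficient condition is empty for $N\le4$, although Theorem 4.4 still applies there.

### 5.3 The shortest filter

The choice of wavelet was left open in Section 5 of [16]. For the purpose of representation, the Daubechies filters have length about $\pi\Lambda^2/2$, and this is far from optimal.

**Theorem 5.4** Let $L(\Lambda)$ be the least length of a filter that represents $\mathcal C_\Lambda$. There is an absolute constant $C$ such that, for $\Lambda\ge2$,

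$$\frac1{2\pi}\Lambda\log\Lambda-C\Lambda\le L(\Lambda)\le C\Lambda\log\Lambda.$$

## 6 Time-varying spectra

### 6.1 Evolutionary packet spectra

Since the functionals $\ell_\gamma$ are linear and are non-negative on $\mathcal C_\Lambda$, regularity in time passes from $f$ to all the variances at once.

**Corollary 6.1** Take a filter and $\Lambda$ as in Theorem 5.2. Let $\log f(z,s)$ be $C^2$ on $[0,1]\times\mathbb R$, and let $f(0,\cdot)$ be integrable in $\omega$. Suppose that, for some $B>0$,

$$|\partial_s\log f|\le\Lambda_0<\Lambda,\qquad|\partial_z\log f|\le B,\qquad|\partial_z\partial_s\log f|\le B.$$

Then $S_\gamma(z)=\ell_\gamma(f(z,\cdot))$ defines a locally stationary packet process with local spectral density $f$, and

$$|S_\gamma'|\le DS_\gamma\quad\text{for all }\gamma,\qquad D=B+B/(\Lambda-\Lambda_0).$$

If $c(z,\cdot)$ is the autocovariance belonging to $f(z,\cdot)$, then $\operatorname{cov}(Y_{t,T},Y_{t+\tau,T})-c(t/T,\tau)\to0$ uniformly in $t$ and $\tau$.

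This covers, for example, a fixed long memory factor multiplied by a smooth, positive, time-varying spectrum.

### 6.2 Equivalence with the Fourier model

With more smoothness, the whole observed stretch can be matched. Consider a process

$$X_{t,T}=\sum_{l\in\mathbb Z}a_{t,T}(l)\,\varepsilon_{t-l},\qquad\sup_t\sum_l\{a_{t,T}(l)-a(t/T,l)\}^2=O(T^{-2}), \tag{10}$$

with real coefficients and zero-mean orthonormal $\varepsilon_t$. By Parseval's identity, the second condition follows from the uniform approximation of transfer functions in Dahlhaus's definition [4]. Assume that

$$|a(z,l)|\le\alpha_l,\qquad|a(z,l)-a(z',l)|\le\alpha_l|z-z'|,\qquad\sum_l(1+l^2)\alpha_l<\infty, \tag{11}$$

and that

$$f(z,\omega)=\Big|\sum_la(z,l)e^{-il\omega}\Big|^2\ge f_{\min}>0. \tag{12}$$

**Theorem 6.2** Assume (10)–(12), and let $\frac12<\beta<1$. There is an $N_0$, not depending on $T$, with the following property. For each Daubechies filter of order $N\ge N_0$, there is a locally stationary packet process $Y$ with local spectral density $f$, defined on an enlarged probability space, such that

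$$\sum_{t=0}^{T-1}E(X_{t,T}-Y_{t,T})^2=O(T^{1-2\beta}).$$

If $X$ is Gaussian, then $Y$ can be taken Gaussian, and the total variation distance between the laws of $(X_{t,T})_{t<T}$ and $(Y_{t,T})_{t<T}$ is $O(T^{1/2-\beta})$.

The sum is not divided by $T$, and both bounds tend to zero. In the Gaussian case, therefore, no test can asymptotically tell the time-frequency process from the time-scale process, and a limit law for any statistic under one holds under the other.

## 7 Appendix: Proofs

### Proof of Lemma 4.2

Call the given process $Z$. Let $v_t\in\ell^2$ be the array of coefficients of the $\xi_{\gamma k}$ at time $t$ in (1) or (7). By hypothesis, $v_t\mapsto Z_t$ extends to a linear isometry from the closed span of the $v_t$ into $L^2$.

Extend it to all of $\ell^2$ by sending an orthonormal basis of the orthogonal complement to standard normal variables, independent of each other and of $Z$. Take the $\xi_{\gamma k}$ to be the images of the coordinate vectors. ∎

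### Proof of Proposition 4.3

Suppose that $f=\sum p_\gamma P_\gamma$ with $p_\gamma\ge0$. Then (4) holds with $F_e=p_e+\sum_{\gamma'}p_{e\gamma'}P_{\gamma'}$. These functions are finite a.e., since $M_e>0$ a.e., and so they equal $U_ef$. Iterating gives

$$f_\gamma=\sum_{l=1}^{|\gamma|}p_{\gamma_1\cdots\gamma_l}+\sum_{\gamma'}p_{\gamma\gamma'}P_{\gamma'}\ge0\quad\text{a.e.} \tag{13}$$

(a) By (5), this is the statement that $U_0f\ge0$ and $U_1f\ge0$.

(b) The only wavelet word beginning with 1 is the word 1, so $U_1f=p_1$. For the moving average, $f^{\rm od}=0$, so $(U_1f)(2\omega)=f(\omega)$, which is not constant.

For AR(1), we may take $f=1/(1-bx)$ with $b=2a/(1+a^2)$. Then $U_1f=p_1$ is the polynomial identity

$$bx=u(x)\,(1-p_1+p_1b^2x^2).$$

Comparing degrees gives $p_1=0$ and $u=bx$. This is impossible, because $u=1$ at $x=1$ and $|b|<1$.

(c) A Hölder continuous function of bounded variation has an absolutely convergent Fourier series, by Zygmund's theorem. Part (a) would give $|x|^\alpha\le2|u(x)|=O(|x|)$, which is false near $x=0$. ∎

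### Proof of Theorem 4.4

Suppose that $f$ is representable. Then (13) gives (i). Since $\bar P_{\gamma'}=2^{-|\gamma'|}$, it also shows that $\bar f_\gamma$ is the average of (8) over $[\gamma]$. The function (8) is a sum of non-negative continuous functions, so it is lower semicontinuous. This proves (ii). Uniqueness follows because an integrable function is determined a.e. by its averages over the sets $[\gamma]$.

Conversely, assume (i) and (ii). Put

$$p_e=\inf_{[e]}\rho,\qquad p_{\gamma e}=\inf_{[\gamma e]}\rho-\inf_{[\gamma]}\rho.$$

These numbers are non-negative, and by lower semicontinuity they satisfy (8). Let $\tilde f=\sum p_\gamma P_\gamma$, which is integrable. By the first part, $\tilde f_\gamma$ is non-negative and has the same mean as $f_\gamma$. We show that $\tilde f=f$ by a coupling argument of Doeblin–Fortet type.

For a Lipschitz function $\phi$ on $[0,\pi]$, let

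$$\Pi_e\phi(y)=M_e(y/2)\,\phi(y/2)+M_e(\pi-y/2)\,\phi(\pi-y/2),$$

and let $\Pi_\gamma=\Pi_{\gamma_j}\cdots\Pi_{\gamma_1}$. A change of variable in (4), repeated $j$ times, gives

$$\overline{\phi f}=2^{-j}\sum_{|\gamma|=j}\overline{f_\gamma\,\Pi_\gamma\phi}.$$

The same holds for $\tilde f$. Writing $\operatorname{osc}=\sup-\inf$, we obtain

$$\big|\overline{\phi(f-\tilde f)}\big|\le\bar f\,\max_{|\gamma|=j}\operatorname{osc}\Pi_\gamma\phi. \tag{14}$$

The two weights in $\Pi_e$ sum to one. So $\Pi_e$ does not increase oscillation, and

$$\operatorname{Lip}\Pi_e\phi\le\tfrac12\operatorname{Lip}\phi+\tfrac12\operatorname{Lip}(M_0)\operatorname{osc}\phi.$$

Hence all the $\Pi_\gamma\phi$ have Lipschitz constant at most some $A$.

By the assumption on $u$, the operator $\Pi_0$ always gives weight at least $\frac12$ to $y/2$, and $\Pi_1$ does the same for $\pi-y/2$. A block of $n$ operators therefore gives weight at least $2^{-n}$ to a point in a fixed interval of length $2^{-n}\pi$. It turns an oscillation $o$ into at most $(1-2^{-n})o+2^{-n}\cdot2^{-n}\pi A$.

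The maximum in (14) thus has upper limit at most $2^{-n}\pi A$ as $j\to\infty$, for every $n$. Hence $f=\tilde f$ a.e. ∎

### Proof of Theorem 5.2

Put $r=\kappa-\Lambda$, so that $r>K+1\ge2$. Define

$$\chi(s)=\tanh s\,\frac{\cosh rs+K}{\sinh rs}=1-\frac{\sinh((r-1)s)-K\sinh s}{\cosh s\,\sinh rs}.$$

Since $\sinh((r-1)s)\ge(r-1)\sinh s$, we have $\chi<1$ on $(0,\infty)$. Also $\chi(0+)=(1+K)/r<1$. So $\chi$ is bounded away from 1 on every bounded interval.

**Lemma A** Let $f\in\mathcal C_\Lambda$, $s>0$ and $\sigma=\log\sinh s$. Then

$$\frac r\kappa f(s)\le U_0f(\sigma)\le2f(s),\qquad\frac r\kappa f(-s)\le U_1f(\sigma)\le2f(-s), \tag{15}$$

and, for almost every $s$,

$$|(\log U_ef)'(\sigma)|\le\Lambda\chi(s)\qquad(e=0,1), \tag{16}$$

$$|(\log U_1f)'(\sigma)|\le|(\log f)'(-s)|+\Lambda\,\frac{e^{-rs}+K}{\sinh rs}. \tag{17}$$

In particular, $U_0$ and $U_1$ map $\mathcal C_\Lambda$ into itself.

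*Proof.* Replacing $f(s)$ by $f(-s)$ interchanges $U_0$ and $U_1$, so it suffices to treat $U_0$.

Write $f(\pm s)=e^{a(s)\pm b(s)}$. Then $|b|\le\Lambda s$, and

$$|a'|+|b'|=\max(|a'+b'|,|a'-b'|)\le\Lambda.$$

Write $u(s)=\tanh\lambda$, where $\kappa s\le\lambda\le\infty$. By (5),

$$U_0f(\sigma)=e^a\Big(\cosh b+\frac{\sinh b}u\Big)=f(s)\,\frac{1-e^{-2(\lambda+b)}}{1-e^{-2\lambda}}.$$

We have $(r/\kappa)\lambda\le\lambda+b\le2\lambda$. The function $1-e^{-2t}$ is increasing and concave and vanishes at zero. This gives (15).

With $\tau=\tanh b$, differentiation yields

$$\frac d{ds}\log U_0f(\sigma)=a'+b'\coth(\lambda+b)-\frac{u'\tau}{u(u+\tau)}. \tag{18}$$

Here $1\le\coth(\lambda+b)\le\coth rs$. By (9), the last term is at most

$$\frac{K\kappa\operatorname{sech}^2(\kappa s)\tanh\Lambda s}{\tanh\kappa s\,(\tanh\kappa s-\tanh\Lambda s)}=\frac{K\kappa\sinh\Lambda s}{\sinh\kappa s\,\sinh rs}\le\frac{K\Lambda}{\sinh rs}$$

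in absolute value, because $\sinh t/t$ is increasing.

The first two terms of (18) together are at most $\Lambda\coth rs$ in absolute value. Multiplying by $ds/d\sigma=\tanh s$ gives (16). The same two terms are also at most $|a'+b'|+\Lambda(\coth rs-1)$. Since $a'+b'=(\log f)'(s)$ and $\tanh s\le1$, this gives the mirror image of (17). ∎

Write $g_*$ for the value of a function $g$ at $s=0$, that is, at $\omega=\pi/2$.

**Lemma B** There are constants $0<\theta<1$ and $C_0$ such that, for all $f\in\mathcal C_\Lambda$ and $e\in\{0,1\}$, the function $h=U_1U_ef$ satisfies

$$|(\log h)'|\le\theta\Lambda,\qquad\sup h\le C_0\inf h.$$

*Proof.* Let $g=U_ef\in\mathcal C_\Lambda$. The half-line $\sigma\le0$ corresponds to $0<s\le s_0=\operatorname{arsinh}1$. Put $\theta_0=\sup_{(0,s_0]}\chi<1$. By (15) and (16), on this half-line,

$$\frac r\kappa e^{-\Lambda s_0}\le\frac g{f_*}\le2e^{\Lambda s_0},\qquad|(\log g)'|\le\theta_0\Lambda.$$

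The second inequality of (15), applied to $g$, compares every value of $h$ with a value of $g$ on this half-line. So we may take $C_0=4(\kappa/r)^2e^{2\Lambda s_0}$.

By (17), there is an $s_1$, independent of $f$, such that $|(\log h)'(\sigma)|\le\frac12(1+\theta_0)\Lambda$ for $s\ge s_1$. For $s\le s_1$, use (16) and $\sup_{(0,s_1]}\chi<1$. ∎

**Continuation of the proof of Theorem 5.2.** Put $\alpha=(1-\theta)/C_0$. For $h$ as in Lemma B we have $h-\alpha h_*\ge\theta h$, and therefore $|h'|\le\theta\Lambda h\le\Lambda(h-\alpha h_*)$. Thus

$$h-\alpha h_*\in\mathcal C_\Lambda,\qquad\alpha h_*\ge(\alpha/C_0)\sup h. \tag{19}$$

Start from $g_\emptyset=f$. Given $g_\gamma\in\mathcal C_\Lambda$ with $|\gamma|$ even, define for $e=0,1$

$$g_{\gamma e}=U_eg_\gamma,\qquad g_{\gamma e0}=U_0g_{\gamma e},$$

$$p_{\gamma e1}=\alpha\,(U_1g_{\gamma e})_*,\qquad g_{\gamma e1}=U_1g_{\gamma e}-p_{\gamma e1}.$$

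Set all other $p_\gamma$ equal to zero, and let $\ell_\gamma(f)=2^{-|\gamma|}p_\gamma$.

By Lemma A and (19), every $g_\gamma$ lies in $\mathcal C_\Lambda$, and every $p_\gamma$ is non-negative. Each step is linear. Formula (5) expresses a value at $y$ through the values at $y/2$ and $\pi-y/2$, so $\ell_\gamma$ has the stated form.

Suppose that $\omega/\pi$ is not a dyadic rational. By (4),

$$f(\omega)=\sum_{|\gamma|\le2m}p_\gamma P_\gamma(\omega)+R_m,\qquad R_m=\sum_{|\gamma|=2m}P_\gamma(\omega)g_\gamma(4^m\omega)\ge0.$$

With $\omega'=2^{2m+1}\omega$, we also have

$$R_m=\sum_{|\gamma|=2m+1}P_\gamma(\omega)g_\gamma(\omega'),\qquad R_m-R_{m+1}=M_1(\omega')\sum_{|\gamma|=2m+1}P_\gamma(\omega)\,p_{\gamma1}.$$

In particular, $R_m$ is non-increasing. If $\cos\omega'<0$, then $M_1(\omega')\ge\frac12$, and (19) and (15) give

$$p_{\gamma1}\ge\frac\alpha{C_0}(U_1g_\gamma)(2\omega')\ge\frac{\alpha r}{C_0\kappa}\,g_\gamma(\omega').$$

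In that case

$$R_{m+1}\le\Big(1-\frac{\alpha r}{2C_0\kappa}\Big)R_m.$$

Now $\cos\omega'<0$ exactly when the $(m+1)$th base 4 digit of $\omega/\pi$ is 1 or 2. For almost every $\omega$ this happens infinitely often, so $R_m\to0$ a.e.

The last assertion of the theorem follows from monotone convergence and Lemma 4.2. ∎

### Proof of Corollary 5.3

**Sufficiency.** Let $\kappa=\kappa_N\ge2$. We show that the filter is $(\kappa,32/27)$-selective. This is enough, since $1+32/27<2.2$.

By (3), $u'(s)=\kappa\operatorname{sech}^{2N}s$. Hence

$$\frac{u'(s)}{\kappa\operatorname{sech}^2\kappa s}=e^{2d(s)},\qquad d(s)=\log\cosh\kappa s-N\log\cosh s.$$

The ratio $\tanh\kappa s/\tanh s$ is decreasing, because its logarithmic derivative is $2\kappa/\sinh2\kappa s-2/\sinh2s\le0$. So $d'=\kappa\tanh\kappa s-N\tanh s$ changes sign at most once, and only from positive to negative. As $d(0)=0$, the same is true of $d$.

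It follows that $u(s)-\tanh\kappa s$ first increases and then decreases. It vanishes at $0$ and at $\infty$, so it is non-negative. This is the first part of (9).

For the second part, put $w=\cosh(\kappa s/2)$. The function $t^{-2}\log\cosh t$ is decreasing, and $s\le\kappa s/2$. Therefore

$$N\log\cosh s\ge\frac{4N}{\kappa^2}\log w\ge\pi\log w\ge3\log w.$$

So $e^{2d}\le(2w^2-1)^2/w^6$. The maximum of this expression is $32/27$, attained at $w^2=3/2$.

**Necessity.** Let any filter represent $\mathcal C_\Lambda$. Apply Proposition 4.3(a) to the function equal to $e^{\Lambda s}$ on $[-A,A]$ and continued by constants outside. Letting $A\to\infty$ gives

$$|u(s)|\ge\tanh(\Lambda|s|)\quad\text{for all }s. \tag{20}$$

For a Daubechies filter, letting $s\to0$ yields $\kappa_N\ge\Lambda$. The formula for the least order follows from $\kappa_N^2=4N/\pi+O(1)$. ∎

### Proof of Theorem 5.4

**Lower bound.** By (20) and $|s|\ge|\cos\omega|$,

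$$0\le1-u^2\le4e^{-2\Lambda|\cos\omega|}.$$

Define a polynomial $G$ of degree at most $4L$ by $G(e^{i\omega})=e^{2iL\omega}(1-u^2)$. Then $|G(i)|=1$.

We use the Fourier series

$$|\cos\omega|=\frac4\pi\sum_{k\ge1}\frac{1-(-1)^k\cos2k\omega}{4k^2-1}.$$

On the circle of radius $\varrho=e^{-1/\Lambda}$, its Poisson integral is at least

$$\frac1\pi\sum_{k\ge1}\frac{1-\varrho^{2k}}{k^2}\ge\frac1{\pi\Lambda}\sum_{k\le\Lambda/2}\frac1k\ge\frac{\log(\Lambda/2)}{\pi\Lambda}.$$

Since $\log|G|$ is subharmonic, it is at most $\log4-\frac2\pi\log(\Lambda/2)$ on that circle. The maximum principle for $G(w)/w^{4L}$ on $|w|\ge\varrho$ now gives

$$0=\log|G(i)|\le\frac{4L}\Lambda+\log4-\frac2\pi\log\frac\Lambda2.$$

This is the required bound.

**Upper bound.** Let $m=3^J$ with $J\ge1$. Write $x=\tanh s=\sin\vartheta$, so that $0\le\vartheta\le s$ when $s\ge0$. For odd $n$, the function $D_n=\sin(n\vartheta)/(n\sin\vartheta)$ is an even polynomial in $x$ of degree $n-1$, and

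$$|D_n|\le\min\{1,1/(n|x|)\},\qquad D_n\ge1-n^2\vartheta^2/6.$$

Define

$$H(x)=\prod_{i=1}^JD_{3^i}(x)^{18m/3^i},\qquad\varphi(s)=\operatorname{sech}^{2m}(s)\,H(\tanh s).$$

The exponents are even, so $0\le H\le1$. The degree of $H$ is less than $18mJ$.

If $3/m\le x\le1$, there is an $i\in\{1,\dots,J\}$ with $3\le3^ix\le9$, and the corresponding factor is at most $3^{-2mx}$. Hence $H(x)\le e^{6-2mx}$ on all of $[0,1]$. Since $\log\cosh s\ge s-\tanh s$, we get

$$\varphi(s)\le e^{6-2ms},\qquad s\ge0.$$

For $0\le s\le1/(4m)$, we also have

$$\varphi(s)\ge1-ms^2-3ms^2\sum_{i=1}^J3^i\ge\tfrac12.$$

So $Z=\int_0^\infty\varphi$ lies between $1/(8m)$ and $e^6/(2m)$.

Put $u(s)=Z^{-1}\int_0^s\varphi$. As $ds=dx/(1-x^2)$, this is an odd polynomial in $x$ of degree less than $2m+18mJ$, increasing from $-1$ to $1$. By the Fejér–Riesz lemma, $(1+u)/2=|m_0|^2$ for a filter of length at most $2m+18mJ$.

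In terms of $t=ms>0$, the bounds above give

$$u\ge e^{-6}\min(t,\tfrac14),\qquad1-u\le4e^{6-2t},\qquad0\le\frac{du}{dt}\le8e^{6-2t}.$$

Let $\epsilon=e^{-6}/32$. For $t\le8$ we have $u\ge\epsilon t$. For $t\ge8$ we have $1-u\le e^{-t}\le1-\tanh\epsilon t$. So $u\ge\tanh\epsilon t$ throughout. Also $du/dt\le8e^6\operatorname{sech}^2\epsilon t$.

The filter is therefore $(\epsilon m,K)$-selective with the absolute constant $K=8e^6/\epsilon$. Choose the least $J$ with $\epsilon m>\Lambda+K+1$, and apply Theorem 5.2. ∎

### Proof of Corollary 6.1

The functions $Df\pm\partial_zf=f\cdot(D\pm\partial_z\log f)$ are positive. Their logarithmic derivatives in $s$ are bounded by $\Lambda_0+B/(D-B)=\Lambda$, so they lie in $\mathcal C_\Lambda$. The functional $\ell_\gamma$ commutes with $\partial_z$, and hence $DS_\gamma\pm S_\gamma'\ge0$. In particular,

$$\sum_\gamma\sup_zS_\gamma(z)\le e^D\sum_\gamma S_\gamma(0)<\infty.$$

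By the Cauchy–Schwarz inequality and the bound on the support of $\psi_\gamma$, the covariance error is at most

$$\sum_\gamma\sup_zS_\gamma(z)\,\min\{1,\,DL2^{|\gamma|}/T\}.$$

This tends to zero by dominated convergence. ∎

### Proof of Theorem 6.2

Fix $\eta\in(\beta,1)$. For a $C^2$ function $g$ of the ordinary frequency $y\in(0,\pi)$, put

$$[g]=\sup_y\,\sin^{1-\eta}y\,|g'(y)|+\sup_y\,\sin^{2-\eta}y\,|g''(y)|,\qquad\|g\|=\sup|g|+[g].$$

Then $\operatorname{osc}g\le C[g]$ and $\|gh\|\le C\|g\|\|h\|$, with $C$ depending only on $\eta$.

**Lemma C** For the Daubechies filter of order $N\ge4$,

$$U_0g(y)=g(y/2)+\mathcal Eg(y),\qquad U_1g(y)=g(\pi-y/2)-\mathcal Eg(y),$$

where $\|\mathcal Eg\|\le\epsilon_N[g]$ and $\epsilon_N=O(N^{-(1-\eta)/2})$. Moreover, $[U_eg]\le(2^{-\eta}+\epsilon_N)[g]$.

*Proof.* Put $x=\cos(y/2)$. By (5), the decomposition holds with $\mathcal Eg=v\cdot\Delta g$, where

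$$v=x\Big(\frac1{u(x)}-1\Big),\qquad\Delta g=\frac{g(y/2)-g(\pi-y/2)}{2x}.$$

Since $\sin y\le2\sin(y/2)$, both $g(y/2)$ and $g(\pi-y/2)$ have seminorm at most $2^{-\eta}[g]$. It remains to bound $\|\Delta g\|$ and $\|v\|$.

The numerator $\phi$ of $\Delta g$ satisfies $\|\phi\|\le C[g]$, and $1/x$ is smooth for $y\le\pi/2$. For $y\ge\pi/2$, use the variable $\delta=\pi-y$. There $\phi$ involves only values of $g$ on $[\pi/4,3\pi/4]$. So $|\phi'|+|\phi''|\le C[g]$, and $\phi$ vanishes at $\delta=0$. Taylor's formula gives

$$|\phi/\delta|+|(\phi/\delta)'|\le C[g],\qquad|(\phi/\delta)''|\le C[g]/\delta.$$

The function $\delta/x=\delta/\sin(\delta/2)$ is smooth, and $\sin^{2-\eta}y\le\delta$. Hence $\|\Delta g\|\le C[g]$.

For $v$, put $w=\sqrt Nx$. Then $v=N^{-1/2}Q(w)$, where

$$Q(w)=w\Big(\frac1{V(w)}-1\Big),\qquad V(w)=\frac{\kappa_N}{\sqrt N}\int_0^w(1-t^2/N)^{N-1}dt.$$

The following bounds are uniform in $N\ge4$. On $[0,1]$, the function $V(w)/w=\int_0^1V'(wt)\,dt$ is at least $e^{-1}$ and has two bounded derivatives. On $[1,\sqrt N]$, we have $V\ge e^{-1}$, and each of $1-V$, $|V'|$ and $|V''|$ is at most $Cwe^{-w^2/2}$.

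Thus $|Q|+|Q'|+|Q''|\le Ce^{-w}$. It follows that $|v|\le CN^{-1/2}$ and

$$x^{k-\eta}\,|d^kv/dx^k|\le CN^{-(1-\eta)/2},\qquad k=1,2.$$

As $\sin y\le2x$, the chain rule gives $\|v\|\le CN^{-(1-\eta)/2}$. ∎

**Construction of the variances.** By (11), the map $z\mapsto f(z,\cdot)$ is bounded and Lipschitz in $\|\cdot\|$. Put $q=2^{-\beta}$. Choose $N_0\ge4$ so that, for all $N\ge N_0$,

$$2^{-\eta}+\epsilon_N\le q,\qquad\frac{\epsilon_N}{1-q}\sup_z[f(z,\cdot)]\le\frac{f_{\min}}2.$$

Fix such an $N$. Lemma C gives $[f_\gamma]\le q^{|\gamma|}[f]$ and $f_\gamma\ge f_{\min}/2$, for every $\gamma$ and $z$.

Let $r_\gamma(z)=f_\gamma(z,\pi/2)$. Apply Lemma C to $f(z,\cdot)$ and to the differences $f(z,\cdot)-f(z',\cdot)$. This yields a constant $C_1$ such that, for $|\gamma|=j$,

$$\sup|f_\gamma-r_\gamma|\le C_1q^j,\qquad|r_{\gamma e}-r_\gamma|\le C_1q^j,\qquad\operatorname{Lip}_z(r_{\gamma e}-r_\gamma)\le C_1q^j.$$

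Put $\tilde r_\gamma=r_\gamma-2C_1q^{|\gamma|}/(1-q)$. Choose $j_0\ge1$ so large that $\tilde r_\gamma\ge f_{\min}/4$ whenever $|\gamma|=j_0$. Set $p_\gamma=0$ for $|\gamma|<j_0$ and $p_\gamma=\tilde r_\gamma$ for $|\gamma|=j_0$. For $|\gamma|=j\ge j_0$, set

$$p_{\gamma e}=\tilde r_{\gamma e}-\tilde r_\gamma\in[C_1q^j,\,3C_1q^j].$$

The partial sums telescope, and (6) gives

$$\sum_{|\gamma|\le j}p_\gamma P_\gamma=\sum_{|\gamma|=j}\tilde r_\gamma P_\gamma=f+O(q^j).$$

So $S_\gamma=2^{-|\gamma|}p_\gamma$ defines a locally stationary packet process with local spectral density $f$, and

$$\sup S_\gamma+\operatorname{Lip}S_\gamma\le C2^{-(1+\beta)|\gamma|}. \tag{21}$$

**Comparison of covariances.** Let $\Sigma$ and $\Sigma'$ be the $T\times T$ covariance matrices of (10) and (7). Let $\Sigma^0_{tt'}=c(t/T,t'-t)$, where $c(z,\tau)=\sum_la(z,l)a(z,l+\tau)$. Write $\|\cdot\|_F$ for the Frobenius norm.

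Let $A_{tm}=a(t/T,t-m)$. By (11), the matrix $A$ has bounded operator norm. By (10), the true coefficient matrix differs from $A$ by $O(T^{-1/2})$ in Frobenius norm. So $\|\Sigma-AA^\top\|_F=O(T^{-1/2})$. Furthermore,

$$|(AA^\top-\Sigma^0)_{t,t+\tau}|\le\frac{|\tau|}T\sum_l\alpha_l\alpha_{l+\tau}.$$

Each row of this difference therefore has norm $O(T^{-1})$, and $\|\Sigma-\Sigma^0\|_F=O(T^{-1/2})$.

The contribution of level $j$ to row $t$ of $\Sigma'-\Sigma^0$ is

$$\sum_{|\gamma|=j}\sum_kb_{\gamma k}\,\psi_\gamma(\cdot-k),\qquad b_{\gamma k}=\{S_\gamma(k/T)-S_\gamma(t/T)\}\,\psi_\gamma(t-k).$$

Since $\sum_{|\gamma|=j}|\hat\psi_\gamma|^2=2^j$, the shifted packets of level $j$ form a tight frame with bound $2^j$. By (21), the norm of this contribution is at most

$$2^{j/2}\Big(\sum_{\gamma,k}b_{\gamma k}^2\Big)^{1/2}\le C2^{-\beta j}\min(1,2^j/T).$$

The sum over $j$ is $O(T^{-\beta})$. Altogether,

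$$\|\Sigma-\Sigma'\|_F=O(T^{1/2-\beta}). \tag{22}$$

The frame identity at level $j_0$ also gives $\Sigma'\ge(f_{\min}/4)I$. By (22), $\Sigma$ is then invertible for large $T$.

**Conclusion.** For such $T$, set $Y=\Sigma'^{1/2}\Sigma^{-1/2}X$. This vector has covariance $\Sigma'$, so it has the form (7) by Lemma 4.2.

Let $W=\Sigma^{1/2}-\Sigma'^{1/2}$. Then $\sum_tE(X_{t,T}-Y_{t,T})^2=\|W\|_F^2$. From $\Sigma-\Sigma'=\Sigma^{1/2}W+W\Sigma'^{1/2}$ we obtain

$$\|W\|_F\,\|\Sigma-\Sigma'\|_F\ge\operatorname{tr}\{W(\Sigma-\Sigma')\}\ge\tfrac12f_{\min}^{1/2}\,\|W\|_F^2.$$

Together with (22), this proves the first assertion.

In the Gaussian case, let $\mu_i$ be the eigenvalues of $\Sigma'^{-1/2}(\Sigma-\Sigma')\Sigma'^{-1/2}$. By (22), $\sum\mu_i^2=O(T^{1-2\beta})$, which tends to zero. The Kullback–Leibler divergence between the two laws is therefore

$$\tfrac12\sum_i\{\mu_i-\log(1+\mu_i)\}=O(T^{1-2\beta}).$$

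Pinsker's inequality gives the bound in total variation. ∎
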